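# Iterated Line Graph Transformation Makes the 3-WL Test Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Line graph transformation is used to help graph neural networks on inputs that defeat the Weisfeiler-Leman (WL) tests. Yang and Huang showed that, with three exceptions, at most two transformations destroy the strong regularity of a connected graph. Yang later showed that one transformation strictly strengthens 3-WL, and left the effect of iteration open. We prove that iteration makes 3-WL complete: two connected graphs on $N\ge7$ nodes are isomorphic if and only if 3-WL does not separate their $(N-2)$-th iterated line graphs. For $k$-WL with $3\le k\le\varepsilon N$, the worst-case number of transformations needed is $\Theta(N/k)$. For primitive strongly regular graphs, $O(\sqrt N\log N)$ transformations suffice, but no constant number does, for any fixed $k$. To show this we construct Latin square graphs whose WL dimension is $\Theta(\log N)$.

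## 1. Introduction

The expressive power of graph neural networks (GNNs) is usually measured against the Weisfeiler-Leman hierarchy. One way to gain power is to move up the hierarchy. Another is to keep the model and transform its input. The line graph $L(G)$, whose nodes are the edges of $G$, is a common choice, with applications to community detection (Chen et al., 2019) and link prediction (Cai et al., 2022).

Yang and Huang (2024) studied what this transformation does to hard inputs. Their main theorem says that at most two transformations take any connected graph other than $C_3,C_4,C_5$ out of the class of strongly regular graphs. This removes one known obstacle to 3-WL, but it does not show that the test then succeeds. Two questions remain, the first of which sharpens a question of Yang (2026, Section 7):

1. *Does repeated line graph transformation allow a WL test of fixed dimension to separate all non-isomorphic connected graphs?*
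2. *How many transformations are needed, in general and for strongly regular graphs?*

Our contributions are as follows.

1. We answer the first question positively for 3-WL. If $G$ is connected, has $N\ge7$ nodes and is not a path or a cycle, then after $N-2$ transformations a single marked node lets 1-WL give all nodes different colors. The number $N-2$ is optimal for this property.
2. We show that $k$-WL needs $\Theta(N/k)$ transformations in the worst case.
3. We show that strongly regular graphs have unbounded WL dimension. Hence no fixed number of transformations lets a fixed WL test separate them all. For Latin square graphs the worst-case number is $\Theta((\log N)/k)$ along an infinite sequence of orders.

The proofs are collected in Appendix C.

## 2. Related works

**GNNs and the WL test.** Message passing networks are bounded by 1-WL (Morris et al., 2019; Xu et al., 2019), and the networks of Maron et al. (2019) attain 3-WL. We use the indexing customary in graph learning. For $k\ge2$, the $k$-WL test corresponds to counting logic with $k$ variables, so 2-WL has the power of 1-WL.

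**Challenging graphs.** Cai, Fürer and Immerman (1992) constructed the CFI graphs, which require dimension linear in their order. Strongly regular graphs with equal parameters defeat 3-WL. Cai et al. (2023) found a large family of strongly regular graphs with bounded WL dimension, and Wu et al. (2026) proved a lower bound of order $\sqrt{\log N}$ for circulant graphs. We know of no earlier proof that the dimension of strongly regular graphs is unbounded. The upper bounds we use come from Babai (1980) and Miller (1978).

**WL tests on line graphs.** The closest results concern a single transformation. Yang (2026) proved that, on connected graphs other than $K_3$ and $K_{1,3}$, 3-WL is strictly stronger on line graphs than on their roots. Kunisky and Sawczuk (2026) proved that, in our indexing, $2k$-WL equivalence of the roots gives $k$-WL equivalence of the line graphs, and that $2k$ is optimal for $k\ge3$. Neither result says whether iteration eventually separates a given pair.

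## 3. Line graphs and their properties

**Notations.** Graphs are finite, simple and uncolored. We write $\mathcal N(v)$ and $\mathcal N[v]$ for the open and closed neighborhoods of $v$, $d(v)$ for its degree, and $E_v$ for the set of edges at $v$. A set of nodes is connected if it induces a connected subgraph. We write $G\equiv_kH$ if $k$-WL does not separate $G$ and $H$.

**Line graph.** The nodes of $L(G)$ are the edges of $G$, and two are adjacent when they share an end. Put $L^{(0)}(G)=G$ and $L^{(n+1)}(G)=L(L^{(n)}(G))$. The *support* of a node $v$ of $G$ is $\{v\}$. The support of a node $\{x,y\}$ of $L^{(n+1)}(G)$ is the union of the supports of $x$ and $y$.

**Lemma 1.** *Every node of $L^{(n)}(G)$ has support of size at most $n+1$. For $W\subseteq V(G)$, the nodes with support inside $W$ induce the graph $L^{(n)}(G[W])$.*

**Whitney's theorem.** Apart from small cases, the transformation loses no information.

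**Theorem 2 (Whitney, 1932).** *Connected graphs with isomorphic line graphs are isomorphic, unless they are $K_3$ and $K_{1,3}$.*

**Corollary 3.** *Let $G$ be connected, with at least six nodes, and neither a path nor a cycle. Then every $L^{(n)}(G)$ is connected and has at least five nodes. If $H$ is connected and $L^{(n)}(G)\cong L^{(n)}(H)$, then $G\cong H$.*

**Equitable partitions and bases.** A partition of $V(G)$ is *equitable* if any two nodes in the same cell have equally many neighbors in each cell. It is *discrete* if all cells are singletons. A set $S\subseteq V(G)$ is a *base* if every equitable partition in which all members of $S$ are singletons is discrete.

Since 1-WL computes the coarsest equitable refinement of its initial coloring, $S$ is a base exactly when giving its members distinct marks makes 1-WL color all nodes differently. Supersets of bases are bases. Let $\operatorname{base}(G)$ be the least size of a base. The following fact is standard (cf. Immerman and Lander, 1990).

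**Lemma 4.** *If $\operatorname{base}(X)\le k-2$ and $X\equiv_kY$, then $X\cong Y$.*

## 4. Theoretical Framework

The argument has four parts.

1. Line graph transformation shrinks connected bases, down to a single node. (Lemmas 5 and 6, Theorem 7, Corollary 8)
2. Dimension can be traded against the number of transformations, and CFI graphs show that the rate is optimal. (Theorem 9, Lemma 10, Theorem 11)
3. Strongly regular graphs need fewer transformations, but still unboundedly many. (Theorems 12 and 13)
4. Completeness extends to disconnected graphs after adding one node. (Corollary 14)

### 4.1 Completeness

The first lemma carries a base from a graph to its line graph.

**Lemma 5.** *Let $X$ be connected with at least five nodes. Let $S$ be a nonempty set of edges, each sharing an end with another edge of $S$. If the ends of the edges in $S$ form a base of $X$, then $S$ is a base of $L(X)$.*

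A connected base with $j\ge3$ nodes can therefore be replaced by the $j-1$ edges of a spanning tree. This process stops at two nodes, because marking an edge need not tell its ends apart. The second lemma supplies an edge whose ends can always be told apart.

**Lemma 6.** *Let $Z$ be connected with at least five nodes. Suppose it has a base of four nodes $y,x,z,w$ such that $yx,yz,yw,xz$ are edges and $xw$ is not. Then $\operatorname{base}(L^{(3)}(Z))\le1$.*

Together they give our main theorem.

**Theorem 7.** *Let $G$ be a connected graph on $N\ge7$ nodes that is neither a path nor a cycle. Then*
$$\operatorname{base}(L^{(n)}(G))\le1\qquad\text{for all }n\ge N-2 .$$
*For these $n$, 3-WL separates $L^{(n)}(G)$ from every graph not isomorphic to it. The threshold for a one-node base is sharp: $\operatorname{base}(L^{(n)}(K_N))\ge2$ for all $n\le N-3$.*

**Corollary 8.** *For connected graphs $G,H$ on $N\ge7$ nodes and any $n\ge N-2$,*
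$$G\cong H\iff L^{(n)}(G)\equiv_3L^{(n)}(H).$$

Fewer transformations suffice if the dimension is larger, or if $G$ has small diameter and a small base.

**Theorem 9.** *Let $G$ be as in Theorem 7, with diameter $D$, and let $k\ge3$. Then $\operatorname{base}(L^{(n)}(G))\le k-2$ whenever*
$$n\ \ge\ \min\left\{\frac{10N}{k},\ \frac{5D\operatorname{base}(G)}{k}+4\right\}.$$

### 4.2 Implications for challenging graphs

For a class $\mathcal C$ of connected graphs of the same order, let $\delta_k(\mathcal C)$ be the least $n_0\ge0$ such that $L^{(n)}(G)\not\equiv_kL^{(n)}(H)$ for all $n\ge n_0$ and all non-isomorphic $G,H\in\mathcal C$. Lower bounds on $\delta_k$ come from the next lemma.

**Lemma 10.** *For $k\ge2$ and $n\ge0$, if $G\equiv_{k(n+1)}H$, then $L^{(n)}(G)\equiv_kL^{(n)}(H)$.*

This is a form of the interpretation principle for counting logic (Otto, 1997). The case $n=1$ is in Kunisky and Sawczuk (2026), and iterating that case would require dimension $2^nk$. By the lemma, a non-isomorphic pair $G\equiv_KH$ in $\mathcal C$ gives
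$$\delta_k(\mathcal C)\ge\lfloor K/k\rfloor. \tag{1}$$

#### 4.2.1 Cai-Fürer-Immerman graphs

Corollary 8 shows that 3-WL eventually separates every pair of connected CFI graphs. The CFI construction also attains the worst case, up to a constant factor.

**Theorem 11.** *Let $\mathcal G_N$ be the class of connected graphs on $N$ nodes. There is an $\varepsilon>0$ such that, for all sufficiently large $N$ and all $k\ge3$,*
$$\lfloor\varepsilon N/k\rfloor\le\delta_k(\mathcal G_N)\le\lceil10N/k\rceil .$$

#### 4.2.2 Strongly regular graphs

In the experiments of Yang and Huang (2024) and Yang (2026), one transformation let 3-WL separate every strongly regular pair tested. The next theorem shows that this fails in general. It uses Latin square graphs, which are strongly regular with parameters depending only on their order (Appendix B).

**Theorem 12.** *For every $K\ge3$ there are non-isomorphic Latin square graphs $G,H$ on $2^{144K}$ nodes with $G\equiv_KH$.*

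The idea is to hide an inconsistent system of linear equations in a multiplication table. The unknown is a linear map, and a few nodes of the graph reveal it only on a small subspace, where the system can still be solved.

**Theorem 13.** *Let $k\ge3$. Let $\mathcal S_N$ and $\mathcal L_N$ be the classes of primitive strongly regular graphs and of Latin square graphs on $N\ge25$ nodes. Then:*

1. *$\delta_k(\mathcal S_N)=O\big(1+(\sqrt N\log N)/k\big)$, with an absolute implied constant;*
2. *$\delta_k(\mathcal L_N)\le10(3+\log_2N)/k+5$;*
3. *$\delta_k(\mathcal S_N)\ge\delta_k(\mathcal L_N)\ge\lfloor(\log_2N)/(144k)\rfloor$ whenever $N=2^{144K}$ with $K\ge3$.*

Thus strong regularity disappears within two transformations, while indistinguishability can survive arbitrarily many.

#### 4.2.3 Regular graphs

Regular graphs with the same order and degree keep these properties under every transformation. As Yang and Huang (2024) observed, 2-WL therefore never separates their iterates. So dimension 3 in Corollary 8 is the least possible.

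### 4.3 Extension to disconnected graphs

Iteration erases path components and confuses $K_3$ with $K_{1,3}$. Both problems vanish on passing to $G^+$, the graph $G$ with one new node adjacent to all others.

**Corollary 14.** *For arbitrary graphs $G,H$ on $N\ge6$ nodes and any $n\ge N-1$, we have $G\cong H$ if and only if $L^{(n)}(G^+)\equiv_3L^{(n)}(H^+)$.*

## 5. Conclusions

Iterated line graph transformation turns 3-WL into a complete isomorphism test. In the worst case, the product of the dimension and the number of transformations must be linear in the order for general graphs, and logarithmic for Latin square graphs.

These results concern expressive power. Iterated line graphs grow very quickly, so no efficient isomorphism algorithm follows. We have not optimized the constants in Theorems 9 and 11–13. For all primitive strongly regular graphs, the gap between $\log N$ and $\sqrt N\log N$ in Theorem 13 remains.

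## Appendix A. Weisfeiler-Leman test

We use $k$-WL only through the bijective pebble game. A *$k$-strategy* from $G$ to $H$ is a nonempty family $\mathcal F$ of isomorphisms between induced subgraphs of $G$ and $H$, each with at most $k$ nodes, such that:

- $\mathcal F$ is closed under restriction;
- for each $\alpha\in\mathcal F$ with fewer than $k$ nodes in its domain, there is a bijection $\theta:V(G)\to V(H)$ with $\alpha\cup\{v\mapsto\theta(v)\}\in\mathcal F$ for all $v$.

**Theorem 15 (Cai, Fürer and Immerman, 1992; Hella, 1996; see Grohe, 2021, for the indexing).** *For $k\ge2$, we have $G\equiv_kH$ if and only if there is a $k$-strategy from $G$ to $H$.*

**Theorem 16 (Cai, Fürer and Immerman, 1992).** *There is a constant $C$ such that for every $K\ge2$ there are non-isomorphic graphs $G\equiv_KH$ with at most $CK$ nodes.*

## Appendix B. Details on strongly regular graphs

A regular graph is *strongly regular* if the number of common neighbors of two distinct nodes depends only on whether they are adjacent. It is *primitive* if it and its complement are connected. A primitive strongly regular graph with more than one node has diameter two.

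**Theorem 17 (Babai, 1980).** *A primitive strongly regular graph on $N$ nodes has a set $S$ of $O(\sqrt N\log N)$ nodes such that the nodes outside $S$ have pairwise different neighborhoods in $S$.*

Such a set is a base.

A *quasigroup* is a set $Q$ with an operation $\circ$ such that, in $p\circ q=r$, any two of $p,q,r$ can be chosen freely and determine the third. Its *Latin square graph* $\Gamma(Q)$ has node set $Q\times Q$. There are three classes of *lines*: rows ($p$ fixed), columns ($q$ fixed) and symbols ($p\circ q$ fixed). Two distinct nodes are adjacent when they lie on a common line. Distinct lines of one class are disjoint, and lines of different classes meet in exactly one node.

Let $m=|Q|\ge5$. Then $\Gamma(Q)$ is primitive strongly regular with parameters $(m^2,3m-3,m,6)$.

The lines can be read off from the graph. Let $u\ne v$ lie on a line $\ell$, and let $C$ be their set of common neighbors. Then $C$ consists of the other $m-2$ nodes of $\ell$ and two nodes off $\ell$. A node off $\ell$ has exactly two neighbors on $\ell$, so each of those two nodes has at most one neighbor in $C$. Hence
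$$\ell=\{u,v\}\cup\{w\in C: w\text{ has at least two neighbors in }C\}. \tag{2}$$
Isomorphisms of Latin square graphs therefore map lines to lines and permute the three classes.

## Appendix C. Proofs

Given an equitable partition, call a set of nodes *closed* if it is a union of cells. Boolean combinations of closed sets are closed. If $C$ is closed, then so is the set of nodes with any prescribed number of neighbors in $C$. In particular, distance to a nonempty closed set is constant on cells. We use these rules without further comment.

### C.1 Basic properties

**Proof of Lemma 1.** A connected set of $j$ nodes of $L(X)$ is a set of $j$ edges covering a connected set of at most $j+1$ nodes of $X$. Applying this $n$ times, starting from $j=1$, gives the first claim.

The second follows by induction. If the nodes of $X$ supported in $W$ induce $X'$, then the edges supported in $W$ are those of $X'$, and they induce $L(X')$ in $L(X)$. ∎

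**Proof of Corollary 3.** The graph $G$ has at least five edges and a node of degree at least three. So $L(G)$ is connected, has at least five nodes and contains a triangle. These three properties pass from a graph to its line graph, since a connected graph with a cycle has at least as many edges as nodes. No iterate of $G$ is $K_3$, so the last claim follows from $n$ applications of Theorem 2. ∎

**Proof of Lemma 4.** Take a $k$-strategy $\mathcal F$ and a member $\alpha$ whose domain is a base $S$ of size at most $k-2$. Run 1-WL on both graphs, giving $s$ and $\alpha(s)$ the same unique mark for each $s\in S$.

By induction on the rounds, $v$ and $v'$ have the same color whenever $\alpha\cup\{v\mapsto v'\}\in\mathcal F$. Indeed, the bijection that $\mathcal F$ provides for this map preserves the previous colors and takes $\mathcal N(v)$ to $\mathcal N(v')$.

The final coloring of $X$ is discrete, so the bijection $\theta$ provided for $\alpha$ is the only color-preserving one. It is therefore also the bijection provided for each $\alpha\cup\{v\mapsto\theta(v)\}$, and so it preserves adjacency and non-adjacency. ∎

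### C.2 Completeness

We first pass from a partition of the edges to a partition of the nodes. Counts of incident edges by color, and induction on distance, also appear in Yang's (2026) analysis of the 3-WL pair coloring. Here only an equitable partition is available.

**Lemma 18.** *Let $X$ be connected, and let $\pi$ be an equitable partition of $L(X)$ in which $E_r$ is closed for some node $r$. For $v\in V(X)$ put $\chi(v)=(|E_v\cap P|)_{P\in\pi}$, and let $\sigma$ be the partition of $V(X)$ by the value of $\chi$. Then $\sigma$ is equitable. If $\sigma$ is discrete, so is $\pi$.*

**Proof.** Let $xy$ be an edge in the cell $P$. The vector $\chi(x)+\chi(y)$ counts the neighbors of $xy$ in each cell, and also counts $xy$ itself twice. So there is a vector $m_P$, depending only on $P$, with
$$\chi(x)+\chi(y)=m_P. \tag{3}$$
A node $x$ thus has $\chi(x)_P$ neighbors along edges of $P$, each with vector $m_P-\chi(x)$. Hence $\chi(x)$ determines the multiset of vectors of its neighbors, and $\sigma$ is equitable.

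The *level* of an edge is the least distance from $r$ to one of its ends. It equals the distance to $E_r$ in $L(X)$, so it is constant on cells. We prove the following by induction on $t$.

> If $h,h'$ lie in one cell of level $t$, and $x$ is an end of $h$ at distance $t$ from $r$, then $h'$ has an end $x'$ at distance $t$ from $r$ with $\chi(x')=\chi(x)$.

For $t=0$ take $x'=x=r$. For $t\ge1$ choose an edge $j=px$ with $p$ at distance $t-1$. Since $j$ is adjacent to $h$, some $j'$ in the cell of $j$ is adjacent to $h'$. By induction, $j'=p'x'$ with $p'$ at distance $t-1$ and $\chi(p')=\chi(p)$. By (3), $\chi(x')=\chi(x)$. The edge $h'$ has level $t$, so it does not contain $p'$. It therefore contains $x'$, which is at distance $t$.

By (3), the remaining ends of $h$ and $h'$ also have equal vectors. If $\sigma$ is discrete, it follows that $h=h'$. ∎

**Lemma 19.** *Let $X$ be connected with at least five nodes. If distinct edges $e=rv$ and $g=rw$ are singletons in an equitable partition of $L(X)$, then $E_r$ is closed.*

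**Proof.** The set $C$ of common neighbors of $e$ and $g$ is closed. It consists of $E_r\setminus\{e,g\}$, together with $h=vw$ if that is an edge. We are done if $vw$ is not an edge or $d(r)=2$. Otherwise it suffices to show that $\{h\}$ is closed. If $d(r)\ge4$, this holds because $h$ is the only member of $C$ with no neighbor in $C$.

Let $d(r)=3$, so that $C=\{h,h'\}$ with $h'=rx$. Some edge has exactly one end in $\{r,v,w,x\}$, and that end is not $r$.

- If the end is $x$, then $h'$ has a neighbor outside the closed set $\mathcal N[e]\cup\mathcal N[g]$, while $h$ has none.
- If the end is $v$, consider the members of $\mathcal N(e)\setminus\mathcal N[g]$ with exactly one neighbor in $C$. They form a closed set, namely the edges $vy$ with $y\notin\{r,w,x\}$. The edge $h$ has a neighbor in this set and $h'$ has none.

The case of $w$ is symmetric. So $h$ and $h'$ lie in different cells. ∎

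**Proof of Lemma 5.** Let $\pi$ be an equitable partition of $L(X)$ in which the members of $S$ are singletons. By Lemma 19, some $E_r$ is closed, so Lemma 18 applies.

Let $e=pv$ and $g=pw$ be adjacent members of $S$. In the coordinates $\{e\}$ and $\{g\}$, the vector $\chi$ equals $(1,1)$ only at $p$, equals $(1,0)$ only at $v$, and equals $(0,1)$ only at $w$. So all ends of edges in $S$ are singletons of $\sigma$. They form a base, so $\sigma$ is discrete, and hence so is $\pi$. ∎

**Proof of Lemma 6.** Put $Y=L(Z)$ and $X=L(Y)$. Both are connected with at least five nodes, since $Z$ contains a triangle. Define
$$a=yx,\quad b=yz,\quad c=yw\ \in V(Y),\qquad u=ab,\quad v=ac\ \in V(X),\qquad f=uv\in V(L(X)).$$
By Lemma 5, $\{a,b,c\}$ is a base of $Y$ and $\{u,v\}$ is a base of $X$. We show that $\{f\}$ is a base of $L(X)$.

Let $\pi$ be an equitable partition of $L(X)$ in which $f$ is a singleton. The closed set $\mathcal N(f)$ is the disjoint union of the cliques $A_u=E_u\setminus\{f\}$ and $A_v=E_v\setminus\{f\}$. The edges between these cliques form a matching, with one edge for each common neighbor of $u$ and $v$ in $X$. These common neighbors form the set
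$$J=\{bc\}\cup\{as: s\in\mathcal N_Y(a)\setminus\{b,c\}\}.$$
Taking $s=xz$ shows that $|J|\ge2$. Inside $\mathcal N(f)$, a member of $A_u$ has $|A_u|$ neighbors if it is matched and $|A_u|-1$ otherwise. The same holds for $A_v$. We claim that $A_u$ is closed.

*Case 1: $|A_u|\ne|A_v|$.* Let $M$ be the set of members of $\mathcal N(f)$ with the most neighbors in $\mathcal N(f)$. This closed set is the matched part of the larger clique, and $|M|\ge2$. The larger clique consists of $M$ and the members of $\mathcal N(f)$ with at least two neighbors in $M$. So it is closed, and so is the smaller clique.

*Case 2: $|A_u|=|A_v|$.* Now the set $M$ of all matched members of $\mathcal N(f)$ is closed. So is the set $R$ of nodes outside $\mathcal N[f]$ with a neighbor in $M$. The members of $R$ are the edges of $X$ that avoid $u,v$ and have an end in $J$.

An unmatched member of $A_u$ has the form $\{u,bs\}$ with $s\in\mathcal N_Y(b)\setminus\{a,c\}$. Its neighbors in $R$ correspond to the neighbors of $bs$ in $J$. These are $bc$ and, if $s$ is adjacent to $a$, also $as$. The same description holds for $A_v$, with $b$ and $c$ exchanged.

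Let $T$ be the closed set of members of $\mathcal N(f)\setminus M$ with two neighbors in $R$. Since $xz$ is an edge of $Z$ and $xw$ is not,
$$|T\cap A_u|=|\mathcal N_Y(a)\cap\mathcal N_Y(b)|-1=d_Z(y)-2\ge1,$$
$$|T\cap A_v|=|\mathcal N_Y(a)\cap\mathcal N_Y(c)|-1=d_Z(y)-3.$$
These two sets are cliques of different sizes with no edge between them. Counting neighbors in $T$ shows that $T\cap A_u$ is closed. Finally, $A_u$ consists of the members of $\mathcal N(f)$ that are equal or adjacent to a member of $T\cap A_u$. This proves the claim.

So $E_u$ is closed, and Lemma 18 applies. Only $u$ and $v$ have a nonzero coordinate at $\{f\}$. Their vectors differ, because $A_u$ is closed, nonempty and contains no edge at $v$. Thus $u$ and $v$ are singletons of $\sigma$, so $\sigma$ and $\pi$ are discrete. ∎

A *fork* is a tree on five nodes with edges $pr_1,pr_2,pq,qs$. Every connected graph with at least five nodes that is not a path, cycle or star contains a fork as a subgraph. To see this, take $p$ of maximum degree. If $d(p)\ge4$, there is an edge $qs$ with $q\in\mathcal N(p)$ and $s\ne p$. If $d(p)=3$, there is such an edge with $s\notin\mathcal N[p]$. In both cases two neighbors of $p$ remain to serve as $r_1,r_2$.

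Call a base *forked* if it induces a connected subgraph containing a fork.

**Lemma 20.** *If a connected graph $G$ with at least six nodes has a forked base $W$, then $\operatorname{base}(L^{(n)}(G))\le1$ for all $n\ge|W|-1$.*

**Proof.** By Corollary 3, all iterates of $G$ are connected with at least five nodes. Let $B$ be a forked base of an iterate $X$. Extend the fork to a spanning tree of $X[B]$, with edge set $B'$. By Lemma 5, $B'$ is a base of $L(X)$. It is connected, has $|B|-1$ members and contains the triangle $pq,pr_1,pr_2$.

If $|B|\ge6$, then $B'$ is again forked. If $|B|=5$, adding one neighboring node to $B'$ gives a forked base of size five. So $L^{(m)}(G)$ has a forked base of size five for every $m\ge|W|-5$.

When $|B|=5$, the base $B'$ satisfies Lemma 6 with $y=pq$, $x=pr_1$, $z=pr_2$ and $w=qs$. Hence $\operatorname{base}(L^{(m+4)}(G))\le1$ for all such $m$. ∎

**Proof of Theorem 7.** If $G$ is not a star, grow a fork to a connected set of $N-1$ nodes. Any $N-1$ nodes form a base, so Lemma 20 gives the bound. If $G$ is a star, then $L(G)=K_{N-1}$ has a forked base of size $N-2$, and we apply Lemma 20 to $L(G)$. The statement about 3-WL follows from Lemma 4.

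For sharpness, let $n\le N-3$ and let $f$ be any node of $L^{(n)}(K_N)$. By Lemma 1, its support misses two nodes of $K_N$. Exchanging them induces an automorphism of $L^{(n)}(K_N)$ that fixes $f$. This automorphism is nontrivial, because a nontrivial automorphism of a connected graph with at least three nodes moves an edge. Its orbits form an equitable partition that is not discrete, so $\{f\}$ is not a base. ∎

**Proof of Corollary 8.** Isomorphic graphs have equivalent iterates. Conversely, suppose the iterates are equivalent. If one of $G,H$ is neither a path nor a cycle, Theorem 7 and Corollary 3 give $G\cong H$. The only other non-isomorphic pair is $P_N,C_N$, whose $n$-th iterates have different orders for $n\ge1$. ∎

**Proof of Theorem 9.** Let $S$ be a smallest base of $G$.

*Case 1: $k=3$.* The first bound follows from Theorem 7. So does the second if $G$ is a star, since then $|S|=N-2$. Otherwise, join each member of $S$ to a fixed fork by a shortest path. This gives a forked base of size at most $5+D|S|$, and Lemma 20 applies.

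*Case 2: $k\ge4$.* Put $q=\lfloor(k-2)/2\rfloor$, so that $q\ge k/5$. We first find a nonempty base of $G$ that is a union of at most $q$ connected sets, each of size at most $n+2$.

- Suppose $n\ge10N/k$. A walk around a spanning tree lists all nodes in a sequence of $2N-2$ terms, with consecutive terms adjacent. Cut it into at most $q$ segments, each with at most $2N/q+1\le n+1$ terms.
- Suppose $n\ge5D|S|/k+4$. Split $S$ into at most $q$ groups of size at most $\lceil|S|/q\rceil$, and connect each group by shortest paths. Each resulting set has size at most $1+D|S|/q\le n+1$. If $S$ is empty, use any single node.

Enlarge any one-node set to two adjacent nodes.

Now suppose an iterate $X$ has a base that is a union of at most $q$ connected sets with sizes between $2$ and $j$, where $j\ge3$. Enlarge those of size two to size three, and replace each set by the edges of a spanning tree. By Lemma 5, this gives a base of $L(X)$ of the same kind, with $j-1$ in place of $j$. After $n$ steps from $j=n+2$, the base has at most $2q\le k-2$ nodes. ∎

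### C.3 CFI graphs

**Proof of Lemma 10.** Let $\mathcal F$ be a $k(n+1)$-strategy from $G$ to $H$. By Lemma 1, each $\alpha\in\mathcal F$ induces an isomorphism $\alpha_*$ between induced subgraphs of $L^{(n)}(G)$ and $L^{(n)}(H)$. It is defined on the nodes supported in the domain of $\alpha$, and it transforms supports by $\alpha$. We show that the restrictions of the maps $\alpha_*$ to at most $k$ nodes form a $k$-strategy.

Consider a restriction to at most $k-1$ nodes. Shrinking $\alpha$ to the union of their supports, we may assume its domain has size at most $(k-1)(n+1)$. Using the extension property $n+1$ times gives a bijection $\Theta:V(G)^{n+1}\to V(H)^{n+1}$ such that, for every tuple $\mathbf v$,
$$\alpha^{\mathbf v}=\alpha\cup\{v_i\mapsto\Theta(\mathbf v)_i:1\le i\le n+1\}\in\mathcal F .$$

For each $\mathbf v$, and each node $x$ of $L^{(n)}(G)$ whose support is exactly the set of entries of $\mathbf v$, join $x$ to $\alpha^{\mathbf v}_*(x)$. This defines a bipartite multigraph whose edges join nodes of equal support size. On either side, a node with support of size $j$ has one edge for each tuple whose set of entries is that support. Its degree is thus the number of surjections from an $(n+1)$-set to a $j$-set, which is positive.

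Every component is therefore regular, and Kőnig's theorem gives a perfect matching. This matching is the required bijection. ∎

**Proof of Theorem 11.** The upper bound follows from Theorem 9, Lemma 4 and Corollary 3, with the pair $P_N,C_N$ handled as in Corollary 8.

For the lower bound put $\varepsilon=1/(2C)$, and take the pair of Theorem 16 with $K=\lfloor\varepsilon N\rfloor$. Add isolated nodes until each graph has $N-1$ nodes, and then add a node adjacent to all others. A $K$-strategy extends by the identity on the new nodes. The graphs remain non-isomorphic, because deleting any node adjacent to all others from $G^+$ leaves a copy of $G$. Now apply (1). ∎

### C.4 Strongly regular graphs

**Proof of Theorem 12.** The parity obstruction is in the spirit of Cai, Fürer and Immerman (1992). Step 2 adapts the width arguments of Ben-Sasson and Wigderson (2001) and Grigoriev (2001), with matrix rank in place of width. Step 5 uses the comparison of homogeneous and inhomogeneous systems from Roberson (2022).

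All linear algebra is over $\mathbb F_2$. Put $r=2K$, $s=6K$, $d=18K$ and $V=\mathbb F_2^d$.

*Step 1: Rank-one matrices whose balanced sums have large rank.* An $s\times s$ matrix of rank at most $r$ is a product of an $s\times r$ and an $r\times s$ matrix. So a uniformly random $s\times s$ matrix has rank at most $r$ with probability at most $2^{2sr-s^2}=2^{-12K^2}$. A $d\times d$ matrix has fewer than $4^d=2^{36K}$ submatrices of size $s\times s$. As $K\ge3$, there is a $d\times d$ matrix $P$ in which all of them have rank greater than $r$.

Let $I=\{1,\dots,2d\}$, and let $e_1,\dots,e_d$ be the standard basis of $V$. For $1\le j\le d$ put
$$(x_j,\lambda_j)=(e_j,\ P^{\mathsf T}e_j),\qquad(x_{d+j},\lambda_{d+j})=(Pe_j,\ e_j).$$
For $S\subseteq I$ let $t(S)=\sum_{i\in S}x_i\lambda_i^{\mathsf T}$. The map $t$ is linear with respect to symmetric difference, and $t(I)=P+P=0$.

A set $S$ selects a set $R$ of rows and a set $C$ of columns. The matrix $t(S)$ agrees with $P$ on the blocks $R\times\overline C$ and $\overline R\times C$. Moreover,
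$$\min(|R|,d-|C|)+\min(d-|R|,|C|)=\min(|S|,2d-|S|).$$
If $2s\le|S|\le4s$, the right side is at least $2s$, so one of the blocks contains an $s\times s$ submatrix. Thus
$$2s\le|S|\le4s\ \Longrightarrow\ \operatorname{rank}t(S)>r. \tag{4}$$

*Step 2: Local solutions.* For a subspace $U\le V$, let $M_U$ be the space of $d\times d$ matrices with all columns in $U$. Since $M_U\cong U\otimes V$, linear maps $f:U\to V$ correspond bijectively to linear functionals $\hat f$ on $M_U$, through
$$\hat f(x\lambda^{\mathsf T})=\lambda^{\mathsf T}f(x).$$
For $\dim U\le r$ define
$$\mathcal T_U=\{S\subseteq I:\ |S|<2s,\ t(S)\in M_U\}.$$
This family is a vector space. Indeed, the symmetric difference of two members has size less than $4s$, and its image under $t$ lies in $M_U$ and so has rank at most $r$. By (4), its size is less than $2s$.

Since $I\notin\mathcal T_0$, we can choose $\beta\in\mathbb F_2^I$ such that $\beta(S)=\sum_{i\in S}\beta_i$ vanishes on $\mathcal T_0$ and $\beta(I)=1$. Call a linear map $f:U\to V$ *admissible* if $\dim U\le r$ and $\hat f(t(S))=\beta(S)$ for all $S\in\mathcal T_U$. The map on the zero space is admissible, and so is every restriction of an admissible map. Taking $S=\{i\}$ shows that an admissible map satisfies
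$$\lambda_i^{\mathsf T}f(x_i)=\beta_i\quad\text{whenever }x_i\in U. \tag{5}$$

An admissible $f$ on $U$ has an admissible extension to every $U'\ge U$ with $\dim U'\le r$. To see this, note that the kernel of $t$ on $\mathcal T_{U'}$ is $\mathcal T_0$. So $t(S)\mapsto\beta(S)$ is a well-defined linear functional on $t(\mathcal T_{U'})$. It agrees with $\hat f$ on the intersection $t(\mathcal T_{U'})\cap M_U=t(\mathcal T_U)$. The two functionals therefore have a common extension to $M_{U'}$, which gives the required map.

*Step 3: The quasigroups.* Write $[\,\cdot\,]$ for the indicator of a condition. For $\gamma\in\mathbb F_2^I$ define $g^\gamma:V\times V\to\mathbb F_2^I$ by
$$g_i^\gamma(x,a)=[x=x_i]\,(\lambda_i^{\mathsf T}a+\gamma_i)+[x=0]\,\lambda_i^{\mathsf T}a .$$
Let $Q_\gamma$ be the set $V\times V\times\mathbb F_2^I$ with the operation
$$(x,a,z)\circ(y,b,w)=\big(x+y,\ a+b,\ z+w+[y=0]\,g^\gamma(x,a)\big).$$
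Given the product and either factor, one solves uniquely for the three coordinates of the other factor in order. So $Q_\gamma$ is a quasigroup of order $2^{4d}=2^{72K}$. We take $G=\Gamma(Q_0)$ and $H=\Gamma(Q_\beta)$.

*Step 4: $G\equiv_KH$.* Let $f$ be admissible on $U$. By (5) and $f(0)=0$, we have $g^\beta(x,a+f(x))=g^0(x,a)$ for all $x\in U$ and $a\in V$. Hence
$$\varphi_f(x,a,z)=(x,\ a+f(x),\ z)$$
is an isomorphism between the subquasigroups of $Q_0$ and $Q_\beta$ on the set $U\times V\times\mathbb F_2^I$. So $\varphi_f\times\varphi_f$ is an isomorphism between induced subgraphs of $G$ and $H$. Let $\mathcal F$ consist of all restrictions of these maps to at most $K$ nodes.

Take a member of $\mathcal F$ with at most $K-1$ nodes in its domain. Each node is a pair of quasigroup elements. We may shrink $U$ to the span of their first coordinates, so that $\dim U\le r-2$. For each $(x,y)\in V^2$ fix an admissible extension $f_{xy}$ of $f$ to $U+\langle x,y\rangle$, and put
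$$\theta\big((x,a,z),(y,b,w)\big)=\big((x,\,a+f_{xy}(x),\,z),\ (y,\,b+f_{xy}(y),\,w)\big).$$
For fixed $(x,y)$ this is a translation, so $\theta$ is a bijection. Extending the given member by $\theta$ at any one node gives a restriction of some $\varphi_{f_{xy}}\times\varphi_{f_{xy}}$. So $\mathcal F$ is a $K$-strategy.

*Step 5: $G\not\cong H$.* For a quasigroup $Q$ of order at least five, let $h(Q)$ be the number of triples of maps $\psi_1,\psi_2,\psi_3:V\to Q$ with
$$\psi_1(x)\circ\psi_2(y)=\psi_3(x+y)\qquad\text{for all }x,y\in V. \tag{6}$$

This number is an invariant of $\Gamma(Q)$. Indeed, count the triples of maps $\ell_1,\ell_2,\ell_3$, each from $V$ into a different class of lines, such that $\ell_1(x),\ell_2(y),\ell_3(z)$ share a node whenever $x+y+z=0$. By Appendix B, this count is invariant under graph isomorphism. It equals $6h(Q)$, because the condition $x+y+z=0$ is symmetric.

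For $Q=Q_\gamma$ write $\psi_j=(\xi_j,a_j,z_j)$. Fix maps $\xi_1,\xi_2,\xi_3$ satisfying the first coordinate of (6). The other two coordinates then form a system of linear equations in the values of the $a_j$ and $z_j$. Its coefficient matrix does not depend on $\gamma$, and for $\gamma=0$ it is homogeneous. So for $\gamma=0$ it has at least one solution, and at least as many as for $\gamma=\beta$.

It remains to show that there is no solution for $\gamma=\beta$ when every $\xi_j$ is the identity. A solution would satisfy
$$a_1(x)+a_2(y)=a_3(x+y),\qquad z_1(x)+z_2(y)+z_3(x+y)=[y=0]\,g^\beta(x,a_1(x)).$$
Adding the first equation at $(x,y)$, $(0,y)$, $(x+y,0)$ and $(y,0)$ shows that $f(x)=a_1(x)+a_1(0)$ is linear on $V$.

Now sum the second equation over all $(x,y)$. Each term $z_j(v)$ occurs $|V|$ times, so the left side vanishes. Coordinate $i$ of the right side gives $\lambda_i^{\mathsf T}f(x_i)=\beta_i$. Summing over $i$ yields
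$$1=\beta(I)=\hat f(t(I))=0,$$
a contradiction. Hence $h(Q_\beta)<h(Q_0)$, and $G\not\cong H$. ∎

**Proof of Theorem 13.** All graphs concerned have diameter two and at least 25 nodes, so they are neither paths nor cycles. By Theorem 9, Lemma 4 and Corollary 3, a class of such graphs with bases of size at most $B$ has $\delta_k\le10B/k+5$. Part 1 now follows from Theorem 17. Part 3 follows from Theorem 12, inequality (1) and the inclusion $\mathcal L_N\subseteq\mathcal S_N$.

For part 2 we use the doubling argument of Miller (1978). Let $N=m^2$, and consider the coarsest equitable partition in which the marked nodes are singletons. By (2), a line containing two marked nodes is closed. Two closed lines of different classes meet in a singleton $v$. The third line through $v$ is then closed too, since it consists of $v$ and the neighbors of $v$ on neither of the first two lines.

Mark three nodes so that one row and one column are closed. By the preceding rule, the three classes contain the same number $t\ge1$ of closed lines.

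If $t<m$, mark two nodes in a row that is not closed. This row meets the $t$ previously closed columns in nodes with $t$ different symbols. None of these symbols was closed before, since otherwise the row would have been closed. All of them are closed now, so $t$ at least doubles.

After at most $\log_2m$ such steps every line is closed, and the partition is discrete. This gives a base of size at most $3+2\log_2m=3+\log_2N$. ∎

### C.5 Disconnected graphs

**Proof of Corollary 14.** The graphs $G^+$ and $H^+$ are connected and have $N+1\ge7$ nodes. As noted in the proof of Theorem 11, they are isomorphic exactly when $G$ and $H$ are. Apply Corollary 8. ∎
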